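\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Fix}{\mathrm{Fix}}

\title{From stable gain operators to paths of strict decay:\\
a small-gain theorem for infinite networks and an undecidability result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

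\begin{abstract}
We ask when uniform global asymptotic stability (UGAS) of an enlarged gain operator yields a path of strict decay, the object needed to build an ISS Lyapunov function for an infinite network. We prove that it does if the enlargement is by a constant factor, the aggregation functions are subadditive, homogeneous and of uniformly bounded norm, and the gains are uniformly asymptotic to power laws whose exponents have bounded products along the interconnection graph. Saturations, near dead zones and S-shaped gains are allowed. Without the asymptotic assumption, the implication fails, even for a sum-type network on the line with Lipschitz gains. For such networks on the planar lattice that are periodic up to three links, the existence of a path is undecidable, even if the enlarged operator is known to be UGAS and every finite subnetwork is known to have a path. Finally, we answer the selection question of Kawan and Zamani. Under their small-gain and strict monotonicity hypotheses, the fixed points of the projected gain operators admit a continuous selection exactly when they are unique and globally attracting.
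\end{abstract}

\section{Introduction}

A small-gain theorem derives input-to-state stability (ISS) of a network from a condition on its gain operator $\Gamma$. In the Lyapunov formulation, the condition is the existence of a path of strict decay. For finite networks with the usual aggregation functions, such a path exists as soon as the iterates of a slightly enlarged gain operator tend to zero \cite{DRW,Ruffer}. One would like to use the same test for infinite networks, because it only involves trajectories that start in constant vectors and no inputs.

This is known to work for max-type operators \cite{KMZ} and for subadditive and homogeneous operators, which arise from linear gains \cite{MNKZ}. Both proofs use the algebraic structure of $\Gamma$. That structure is lost for the equally basic class of sum-type operators with nonlinear gains.

Kawan and Zamani \cite{KZ} approached the general case through the augmented operator $\hat\Gamma(s)=s\oplus\Gamma(s)$ and the projected operators $T_r(s)=r\unit\oplus\Gamma(s)$. Besides uniform global asymptotic stability (UGAS) of an enlarged operator and regularity of the gains, their main result \cite[Thm.~5.6]{KZ} has two hypotheses that are hard to verify. The first is the $\oplus$-MBI property. The second is the existence of a locally Lipschitz selection of $r\mapsto\Fix(T_r)$, and they leave open when it holds. Later, Kawan \cite{Kawan} showed that UGAS and the $\oplus$-MBI property of an enlarged operator are both necessary for a path. He obtained complete characterizations for finite networks and for the two algebraic classes above, and gave additional conditions under which UGAS implies the $\oplus$-MBI property for uniformly continuous operators.

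The present paper contains three results.

First, we show that both hypotheses can be dropped for a large class of nonlinear gains. Suppose that the aggregation functions are subadditive, homogeneous and of uniformly bounded norm, and that the gains are uniformly asymptotic to power laws with bounded exponent products. Then $\lambda\Gamma$ is UGAS for some $\lambda>1$ if and only if $\Gamma$ has a path of strict decay with a linear margin (Theorem~\ref{thm:main}). Neither convexity of the gains nor a bound on the number of neighbors is required.

Second, we show that some restriction on the gains is unavoidable. We construct sum-type networks, all of whose gains are multiples of one Lipschitz function, for which $1.1\,\Gamma$ is UGAS although a constant input produces an unbounded state. On the planar lattice, no algorithm can separate these networks from those having a path of strict decay (Theorem~\ref{thm:machine} and Corollary~\ref{cor:undecidable}). In particular, no decidable condition can be added to UGAS to obtain an exact criterion for all sum-type networks.

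Third, we solve the selection problem. Kawan and Zamani expected uniqueness of the fixed points of $T_r$ to be too strong a requirement for sum-type operators. We prove that, under the other hypotheses of their theorem, a continuous selection forces uniqueness and global attractivity. If $\Gamma$ is also Lipschitz on positive order intervals, a locally Lipschitz selection corresponds to exponential attractivity (Theorem~\ref{thm:selection}).

Several of our tools have a history. Interpolation between successive points of decay is used in \cite{DRW,Ruffer,Kawan}. Homogeneous approximation at infinity \cite{APA} transfers stability from a leading part to the full system, whereas our difficulty lies in the opposite direction. Counter machines \cite{Minsky} were used in \cite{BBKPT} to prove undecidability of stability for piecewise affine systems. Verifying zero tests by a separate challenge is a standard device in the theory of games with counters, see e.g.\ \cite{NPR}. The proof of Theorem~\ref{thm:selection} is a discrete form of the sweeping argument for elliptic equations \cite{McNabb}.

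Section~\ref{sec:prelim} fixes the setup and proves two lemmas on paths. Sections~\ref{sec:power}, \ref{sec:undec} and \ref{sec:selection} treat the three results in turn.

\section{Preliminaries}\label{sec:prelim}

We follow the framework of \cite{KZ}, with an arbitrary countable index set.

\paragraph{Notation}
The cone $\ell_\infty^+$ of bounded nonnegative sequences carries the supremum norm $\|\cdot\|$ and the componentwise order. We write $\oplus$ for the componentwise maximum, $\unit$ for the vector of ones, $e_j$ for unit vectors, and $s\gg0$ if $\inf_is_i>0$. The classes $\KC$, $\KC_\infty$ and $\mathcal{KL}$ have their usual meaning.

A monotone operator $T$ is \emph{UGS} if $\|T^k(s)\|\le\varphi(\|s\|)$ for some $\varphi\in\KC_\infty$ and all $s,k$. It is \emph{UGAS} if $\|T^k(s)\|\le\beta(\|s\|,k)$ for some $\beta\in\mathcal{KL}$. Equivalently, it is UGS and $\|T^k(r\unit)\|\to0$ for every $r>0$.

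\paragraph{Infinite networks}
Each subsystem $\dot x_i=f_i(x_i,(x_j)_{j\in I_i},u_i)$ has a finite set $I_i$ of neighbors and an ISS Lyapunov function $V_i$ with
\[
 V_i(x_i)>\max\{\Gamma_i([V_j(x_j)]_j),\gamma_u(|u_i|)\}
 \quad\Rightarrow\quad \nabla V_i(x_i)f_i\le-\alpha(V_i(x_i)).
\]
The positive definite function $\alpha$, the gain $\gamma_u\in\KC$ and the $\KC_\infty$-bounds on $V_i$ are independent of $i$. The \emph{gain operator} is
\[
 \Gamma_i(s)=\mu_i([\gamma_{ij}(s_j)]_{j\in I_i}).
\]
Here $\gamma_{ij}\in\KC$, and the aggregation functions $\mu_i:\R_+^{I_i}\to\R_+$ are continuous and monotone with $\mu_i(0)=0$. Throughout, $\Gamma$ is assumed to map $\ell_\infty^+$ continuously into itself. It is of \emph{sum type} if each $\mu_i$ is the sum of its arguments.

A vector $s$ with $\Gamma(s)\le s$ is a \emph{point of decay}. The operator has the \emph{$\oplus$-MBI property} if, for some $\varphi\in\KC_\infty$, the inequality $s\le b\oplus\Gamma(s)$ implies $\|s\|\le\varphi(\|b\|)$. This property implies that $\hat\Gamma$ is UGS, which in turn gives a point of decay above every vector \cite[Props.~3.5 and 3.11]{KZ}.

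\begin{definition}
A \emph{path of decay} for $\Gamma$ is a map $\sigma:\R_+\to\ell_\infty^+$ such that:
\begin{enumerate}
\item[(P1)] $\Gamma(\sigma(r))\le\sigma(r)$ for all $r$.
\item[(P2)] $\sigma_{\min}\le\sigma_i\le\sigma_{\max}$ for all $i$, with $\sigma_{\min},\sigma_{\max}\in\KC_\infty$.
\item[(P3)] $\sigma_i\in\KC_\infty$ for all $i$.
\item[(P4)] On each compact subinterval of $(0,\infty)$, the $\sigma_i$ (equivalently, their inverses) are bi-Lipschitz with constants independent of $i$.
\end{enumerate}
A \emph{path of strict decay} is a path of decay for $(\id+\rho)\circ\Gamma$ with some $\rho\in\KC_\infty$. It has a \emph{linear margin} if $\rho$ is linear.
\end{definition}

\paragraph{Small-gain theorem}
Assume that the network is well-posed and that the $V_i$ are Lipschitz on bounded sets, uniformly in $i$. If $\sigma$ is a path of strict decay, then $\sup_i\sigma_i^{-1}(V_i(x_i))$ is an ISS Lyapunov function and the network is ISS \cite[Thm.~2.8]{KZ}.

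The next lemma shows that, for a UGAS operator, only the part of the path at large amplitudes has to be constructed.

\begin{lemma}\label{lem:ladder}
Let $0<\nu<\lambda$ and let $\lambda\Gamma$ be UGAS. Suppose that $0\ll x^0\le x^1\le\cdots$ are vectors with $\inf_ix_i^k\to\infty$ and
\begin{equation}\label{eq:ladder}
 \lambda\Gamma(x^{k+1})\le x^k .
\end{equation}
Then $\nu\Gamma$ has a path of decay.
\end{lemma}

\begin{proof}
Extend the sequence by $x^{-k-1}:=\ep_k\unit\oplus\lambda\Gamma(x^{-k})$, where $\inf_ix_i^0\ge\ep_0\ge\ep_1\ge\cdots>0$. Since $\lambda\Gamma(x^0)\le x^0$, induction shows that the extended sequence is monotone. It satisfies \eqref{eq:ladder} for all $k\in\Z$.

We choose the $\ep_k$ in blocks. Having reached a vector $x$, take $n$ with $\|(\lambda\Gamma)^n(x)\|<\|x\|/2$. By continuity, $n$ steps with a sufficiently small constant $\ep_k$ also halve the norm. Hence, we can arrange that $\|x^k\|\to0$ as $k\to-\infty$.

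Let $(a_k)_{k\in\Z}$ be strictly increasing in $(\nu/\lambda,1)$. Put $\sigma(2^k):=a_kx^k$, interpolate affinely and set $\sigma(0):=0$. For $r\in[2^k,2^{k+1}]$,
\[
 \nu\Gamma(\sigma(r))\le\nu\Gamma(x^{k+1})\le a_kx^k\le\sigma(r).
\]
The increment $a_{k+1}x^{k+1}-a_kx^k$ is a bounded vector and is at least $(a_{k+1}-a_k)x^k\gg0$. This gives (P3) and (P4), and (P2) holds with $\inf_i\sigma_i$ and $\sup_i\sigma_i$.
\end{proof}

The converse direction is known \cite[Sec.~3.2]{Kawan}. We prove the version with constant factors.

\begin{lemma}\label{lem:necessary}
If $\lambda\Gamma$ has a path of decay and $0<\nu<\lambda$, then $\nu\Gamma$ is UGAS and has the $\oplus$-MBI property.
\end{lemma}

\begin{proof}
UGS follows from (P1) and (P2). Given $0<r_0<r_1$, properties (P2) and (P4) yield $\eta\in(0,r_0)$ such that
\[
 \nu\Gamma(\sigma(r))\le(\nu/\lambda)\sigma(r)\le\sigma(r-\eta)\quad\text{for all }r\in[r_0,r_1].
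\]
Thus, trajectories starting below $\sigma(r_1)$ lie below $\sigma(r_0)$ after a fixed number of steps, which proves UGAS. If $s\le b\oplus\nu\Gamma(s)$ and $b\le\sigma(r_0)$, the same iteration gives $s\le\sigma(r_0)$. Hence, $\|s\|\le\sigma_{\max}\circ\sigma_{\min}^{-1}(\|b\|)$.
\end{proof}

\section{Gains with power-law asymptotics}\label{sec:power}

In this section, we obtain a path from UGAS under the following assumption.

\begin{assumption}\label{ass:power}
\leavevmode
\begin{enumerate}
\item[(A1)] Each $\mu_i$ is subadditive and homogeneous, and $\bar\mu:=\sup_i\mu_i(1,\dots,1)<\infty$.
\item[(A2)] There are exponents $\alpha_{ij}>0$ and a bounded family of numbers $c_{ij}\ge0$ such that for every $\ep>0$ there exists $B$ with
\[
 (1-\ep)c_{ij}r^{\alpha_{ij}}\le\gamma_{ij}(r)\le(c_{ij}+\ep)r^{\alpha_{ij}}
 \quad\text{for all } r\ge B,\ \text{all } i \text{ and } j\in I_i.
\]
\item[(A3)] There are $K\ge1$ and weights $w_i\in[1,K]$ with $\alpha_{ij}w_j\le w_i$.
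\end{enumerate}
\end{assumption}

Condition (A3) holds if and only if the products of the exponents along directed walks are bounded. Indeed, (A3) bounds them by $K$. Conversely, one can let $w_i$ be the supremum of the products over all walks ending in $i$, including the trivial walk.

Write $x^w:=(x_i^{w_i})_i$. In the variables $s=x^w$, the leading part of $\theta\Gamma$ is
\[
 F_{\theta,i}(x):=\Bigl(\theta\,\mu_i\bigl([c_{ij}x_j^{\alpha_{ij}w_j}]_{j\in I_i}\bigr)\Bigr)^{1/w_i}.
\]
This is a monotone operator on $\ell_\infty^+$. By (A3), it is subhomogeneous:
\begin{equation}\label{eq:subhom}
 F_\theta(ax)\le aF_\theta(x)\quad\text{for all }a\ge1.
\end{equation}
In general, it is not subadditive. The following lemma is our substitute.

\begin{lemma}\label{lem:support}
For every $x\in\ell_\infty^+$ and every $i$, there is a finitely supported probability vector $\pi$ such that
\[
 F_{\theta,i}([g_jx_j]_j)\ge F_{\theta,i}(x)\sum_j\pi_jg_j\quad\text{whenever }0\le g\le\unit.
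\]
\end{lemma}

\begin{proof}
Put $y_j:=c_{ij}x_j^{\alpha_{ij}w_j}$. We may assume that $\mu_i(y)>0$. The function $z\mapsto\mu_i(z\oplus0)$ is sublinear on $\R^{I_i}$, so it has a linear minorant $m$ with $m(y)=\mu_i(y)$. Testing with $-e_j$ shows that the coefficients $m_j$ are nonnegative. Let $\pi_j:=m_jy_j/\mu_i(y)$. By (A3) and Jensen's inequality,
\[
 \mu_i\bigl([g_j^{\alpha_{ij}w_j}y_j]_j\bigr)\ge\mu_i(y)\sum_j\pi_jg_j^{w_i}
 \ge\mu_i(y)\Bigl(\sum_j\pi_jg_j\Bigr)^{w_i}.\qedhere
\]
\end{proof}

We want to transfer stability from $\Gamma$ to its leading part. The obstacle is that a growing trajectory of $F_\theta$ may depend on small components, where $F_\theta$ says nothing about $\Gamma$. We therefore add a large constant input to $F_\theta$. The \emph{increments} of the resulting trajectory then give a lower bound for a trajectory of $\lambda\Gamma$ without input.

\begin{proposition}\label{prop:key}
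Let Assumption~\ref{ass:power} hold, let $0<\nu<\lambda$, and suppose that all trajectories of $\lambda\Gamma$ are bounded. Then there are $\kappa<1$ and $\zeta\in\ell_\infty^+$ with $\zeta\ge\unit$ and $F_\nu(\zeta)\le\kappa\zeta$.
\end{proposition}

\begin{proof}
Fix $\theta\in(\nu,\lambda)$ and put $a:=(\theta/\nu)^{1/K}$ and $\delta:=(1-a^{-1/2})/2$. By (A2), there is $B\ge a$ with
\begin{equation}\label{eq:B}
 \lambda\gamma_{ij}(r)\ge\theta c_{ij}r^{\alpha_{ij}}\quad\text{for all }r\ge B.
\end{equation}
Let $b:=B/\delta$ and define
\[
 S(x):=(b/a)\unit+F_\nu(x),\qquad H(x):=b\unit+F_\theta(x).
\]
The operator $S$ is subhomogeneous, and $H\ge aS$.

The sequence $S^k((b/a)\unit)$ is nondecreasing. If it is bounded, its componentwise limit $\zeta$ satisfies $\zeta=(b/a)\unit+F_\nu(\zeta)$, because the sets $I_i$ are finite. The assertion then follows. We assume that the sequence is unbounded and derive a contradiction.

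\emph{Step 1: Exponential growth.}
For all $R\ge b/a$ and $n\ge1$, we have $\|S^n(R\unit)\|>R$. Otherwise, $S^{kn}((b/a)\unit)\le R\unit$ for all $k$. Consider the nondecreasing sequence $v^n:=H^n(b\unit)$. Subhomogeneity of the iterates of $S$ gives, by induction,
\[
 v^n\ge(aS)^n(b\unit)\ge S^n(a^nb\unit).
\]
Hence, $\|v^n\|\ge a^nb$. In particular, $\|v^{n+1}\|>a^{1/2}\|v^n\|$ for infinitely many $n$. Define
\[
 \Delta_i^k:=1-v_i^k/v_i^{k+1}\in[0,1].
\]
Then, for infinitely many $n$, there is an index $i$ with
\begin{equation}\label{eq:record}
 v_i^{n+1}\ge a^nb\quad\text{and}\quad\Delta_i^n\ge2\delta .
\end{equation}

\emph{Step 2: Comparison with a trajectory of $\lambda\Gamma$.}
Define $t^k$ by $(t^k)^w=(\lambda\Gamma)^k((v^1)^w)$, and put
\[
 h_i^k:=\begin{cases}\min\{1,t_i^k/v_i^{k+1}\}&\text{if }t_i^k\ge B,\\0&\text{otherwise.}\end{cases}
\]
We claim that
\begin{equation}\label{eq:claim}
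 h_i^k\ge\Delta_i^k-\delta\quad\text{for all }i,k.
\end{equation}
For $k=0$, we have $h^0=\unit$. Let $k\ge1$, fix $i$, and take $\pi$ from Lemma~\ref{lem:support} at $x=v^k$. Put
\[
 \phi:=F_{\theta,i}(v^k)/v_i^{k+1},\qquad\text{so that}\quad 1-\phi=b/v_i^{k+1}.
\]
The lemma with $g=\unit-\Delta^{k-1}$ gives
\[
 \frac{v_i^k}{v_i^{k+1}}=\frac{b+F_{\theta,i}(v^{k-1})}{v_i^{k+1}}
 \ge1-\phi+\phi\sum_j\pi_j(1-\Delta_j^{k-1}).
\]
Thus, $\Delta_i^k\le\phi\sum_j\pi_j\Delta_j^{k-1}$.

If $h_j^{k-1}>0$, then $(t_j^{k-1})^{w_j}\ge B$ and $t_j^{k-1}\ge h_j^{k-1}v_j^k$. Therefore, \eqref{eq:B} implies $t^k\ge F_\theta([h_j^{k-1}v_j^k]_j)$. The lemma with $g=h^{k-1}$ now yields
\[
 t_i^k/v_i^{k+1}\ge\phi\sum_j\pi_jh_j^{k-1},
\]
and the right-hand side is at most $1$. If $t_i^k<B$, the left-hand side is less than $B/v_i^{k+1}=\delta(1-\phi)$. So in both cases of the definition of $h_i^k$,
\[
 h_i^k\ge\phi\sum_j\pi_jh_j^{k-1}-\delta(1-\phi)
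 \ge\phi\sum_j\pi_j\Delta_j^{k-1}-\delta\ge\Delta_i^k-\delta .
\]
This proves \eqref{eq:claim}.

By \eqref{eq:record} and \eqref{eq:claim}, we have $\|t^n\|\ge\delta a^nb$ for infinitely many $n$. Hence, $\lambda\Gamma$ has an unbounded trajectory, which is the desired contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:power}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\lambda\Gamma$ is UGAS for some $\lambda>1$.
\item[(b)] $\Gamma$ has a path of strict decay with a linear margin.
\end{enumerate}
If (a) holds, then $\nu\Gamma$ has a path of decay for every $\nu\in(1,\lambda)$. Moreover, $\Gamma$ has the $\oplus$-MBI property, and there is $C$ with $\|\hat\Gamma^k(r\unit)\|\le Cr^K$ for all $r\ge1$ and $k\ge0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:necessary}, (b) implies (a) and the $\oplus$-MBI property.

Assume (a), let $1<\nu<\nu'<\lambda$, and take $\kappa,\zeta$ from Proposition~\ref{prop:key} for $\nu'$. Choose $\ep>0$ with $\kappa':=\kappa+\nu'\ep\bar\mu\|\zeta\|^K<1$, where we may assume that $\kappa>0$. Put $s(r):=(r\zeta)^w$ and $q:=(\kappa')^{1/K}$. There is $r_0\ge1$ such that the upper bound in (A2) applies to all components of $s(r)$ for $r\ge r_0$. For these $r$, (A1), (A3) and \eqref{eq:subhom} give
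\[
 \nu'\Gamma_i(s(r))\le r^{w_i}\bigl(F_{\nu',i}(\zeta)^{w_i}+\nu'\ep\bar\mu\|\zeta\|^K\bigr)
 \le\kappa'(r\zeta_i)^{w_i}\le s_i(qr).
\]
The operator $\nu'\Gamma$ is UGAS. Lemma~\ref{lem:ladder}, applied to $x^k:=s(q^{-k}r_0)$, thus yields a path of decay for $\nu\Gamma$. Finally, for $r\ge1$, the vector $s(r_0r)$ is a point of decay above $r\unit$. Hence, it bounds $\hat\Gamma^k(r\unit)$ for all $k$.
\end{proof}

For sum-type networks built from finitely many elementary gain shapes, the assumption is easy to verify.

\begin{corollary}\label{cor:semialg}
Let $\Gamma_i(s)=\sum_{j\in I_i}a_{ij}g_{ij}(s_j)$ with $a_{ij}>0$ and $\sup_i\sum_ja_{ij}<\infty$, where the $g_{ij}$ belong to a finite set of semialgebraic $\KC$-functions. Assume one of the following:
\begin{enumerate}
\item[(i)] Each $g_{ij}$ grows at most linearly at infinity.
\item[(ii)] There are $C,K$ with $\|\Gamma^k(r\unit)\|\le Cr^K$ for all $r\ge1$ and $k\ge0$.
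\end{enumerate}
Then statements (a) and (b) of Theorem~\ref{thm:main} are equivalent.
\end{corollary}

\begin{proof}
We absorb the $a_{ij}$ into $\mu_i$. By its Puiseux expansion, each unbounded $g_{ij}$ is asymptotic to some $c_{ij}r^{\alpha_{ij}}$ with $c_{ij},\alpha_{ij}>0$. Along a walk with unbounded gains, the composition of the functions $a_{ij}g_{ij}$ is asymptotic to a power law whose exponent is the product of the $\alpha_{ij}$. This composition is bounded by $\|\Gamma^k(r\unit)\|$, where $k$ is the length of the walk. So the products are at most $1$ in case (i) and at most $K$ in case (ii), which gives the weights $w_i$. For bounded $g_{ij}$, put $c_{ij}:=0$ and $\alpha_{ij}:=w_i/w_j$. Then Assumption~\ref{ass:power} holds.
\end{proof}

\section{Failure and undecidability for Lipschitz gains}\label{sec:undec}

In this section, we show that (A2) cannot be relaxed to two-sided linear bounds. All gains will be multiples of the single function
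\[
 \gamma(r):=\gamma_0(r)+10^{-8}r .
\]
Here $\gamma_0$ is the continuous staircase that vanishes on $[0,1.4]$, equals $100^\ell$ on $[1.6\cdot100^\ell,\,1.4\cdot100^{\ell+1}]$ for $\ell\in\Z_+$, and is affine in between. The function $\gamma$ is globally bi-Lipschitz and of class $\KC_\infty$.

\subsection{Circuits}

A \emph{circuit} is a map $G$ on vectors $\ell$ with entries in $\R\cup\{-\infty\}$, each of whose components is one of the following gates:
\begin{itemize}
\item a \emph{maximum gate} $G_i(\ell)=\max_{j\in I_i}(\ell_j+k_{ij})$, where $\#I_i\le3$, $k_{ij}\in\{-1,0,1\}$ and $\max\emptyset=-\infty$;
\item a \emph{coincidence gate} $G_i(\ell)=\ell_j\sqcap\ell_{j'}$, where $\xi\sqcap\xi':=\max\{\min\{\xi,\xi'\},\max\{\xi,\xi'\}-1\}$.
\end{itemize}
A circuit is monotone, and it commutes with adding constants and with rounding down. We associate with it a globally Lipschitz sum-type gain operator, given in the two cases by
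\[
 \Gamma_i(s):=\sum_{j\in I_i}2\cdot100^{k_{ij}}\gamma(s_j)
 \qquad\text{and}\qquad
 \Gamma_i(s):=\gamma(s_j)+\gamma(s_{j'}).
\]

A \emph{level vector} has entries in $\Z_+\cup\{-\infty\}$ and is bounded above. Let $G^\circ(\ell)$ be $G(\ell)$ with all negative entries replaced by $-\infty$. We say that $G$ \emph{dies out} if every level vector is mapped to the constant $-\infty$ by some iterate of $G^\circ$. We translate levels into amplitudes by applying componentwise
\[
 U(\ell):=1.4\cdot100^{\ell+1},\quad U(-\infty):=1.4,\qquad
 D(\ell):=1.6\cdot100^{\ell},\quad D(-\infty):=0 .
\]

\begin{lemma}\label{lem:emulate}
Every level vector $\ell$ satisfies
\[
 1.1\,\Gamma(U(\ell))\le U(G^\circ(\ell))\quad\text{and}\quad\Gamma(D(\ell))\ge1.1\,D(G^\circ(\ell)).
\]
\end{lemma}

\begin{proof}
For $m\in\Z_+$, we have $100^m\le\gamma(D(m))\le\gamma(U(m))\le1.01\cdot100^m$. Also, $\gamma(1.4)\le100^{-3}$. Let $D(\ell)\le s\le U(\ell)$. If all inputs of gate $i$ are $-\infty$, then $\Gamma_i(s)\le10^{-3}$. In the remaining cases, $\Gamma_i(s)/100^m$ lies in
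\begin{itemize}
\item $[2,6.06]$ for a maximum gate with output $m\ge-1$;
\item $[2,2.02]$ for a coincidence gate with both inputs equal to $m$, whose output is $m$;
\item $[1,1.03]$ for a coincidence gate with distinct inputs of maximum $m$, whose output is $m-1$.
\end{itemize}
In each case, $1.1\,D(G_i^\circ(\ell))\le\Gamma_i(s)\le U(G_i^\circ(\ell))/1.1$.
\end{proof}

\begin{proposition}\label{prop:circuit}
For a circuit $G$ with gain operator $\Gamma$, the following hold:
\begin{enumerate}
\item[(i)] If $G$ dies out, then $1.1\,\Gamma$ is UGAS.
\item[(ii)] If $G(\ell)\le\ell-\eta\unit$ for a bounded real vector $\ell$ and some $\eta>0$, then $G$ dies out and $1.05\,\Gamma$ has a path of decay.
\item[(iii)] If $\Gamma(s)\le1.1\,s$ for some $s\ge1.6\,\unit$ in $\ell_\infty^+$, then $G(\ell)\le\ell$ for some level vector $\ell\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:emulate}, each trajectory of $1.1\,\Gamma$ starting in a constant vector falls below $1.4\,\unit$ in finitely many steps. From then on, its norm is at least halved in each step. By monotonicity, this gives UGAS.

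(ii) We may assume that $\ell\ge0$. Since $G^\circ\le G$ and $G^k(\ell+R\unit)\le\ell+(R-k\eta)\unit$, the circuit dies out. Moreover,
\[
 G(\lfloor\ell+(k+1)\eta\unit\rfloor)\le\lfloor\ell+k\eta\unit\rfloor .
\]
By Lemma~\ref{lem:emulate}, the vectors $x^k:=U(\lfloor\ell+k\eta\unit\rfloor)$ satisfy \eqref{eq:ladder} with $\lambda=1.1$. Now Lemma~\ref{lem:ladder} applies.

(iii) Let $\ell\ge0$ be the largest level vector with $D(\ell)\le s$. Lemma~\ref{lem:emulate} gives $D(G^\circ(\ell))\le s$, so $G^\circ(\ell)\le\ell$. As $\ell\ge0$, also $G(\ell)\le\ell$.
\end{proof}

We will use the operation
\[
 \xi*\xi':=(\chi\sqcap\xi)\sqcap(\chi\sqcap\xi'),\qquad\text{where }\chi:=\xi\sqcap\xi',
\]
which consists of four gates in three layers. It is symmetric. For $\xi\le\xi'$, one computes $\chi\sqcap\xi'=\chi=\max\{\xi,\xi'-1\}$ and $\chi\sqcap\xi=\max\{\xi,\xi'-2\}$, so that $\xi*\xi'=\max\{\xi,\xi'-2\}$. Consequently, for arbitrary $\xi,\xi'$,
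\begin{equation}\label{eq:star}
 \min\{\xi,\xi'\}\le\xi*\xi'\le\max\{\xi,\xi'-2\}.
\end{equation}

\subsection{The network of a counter machine}

Consider a deterministic machine with $d\in\{1,2\}$ counters and finitely many states. A halting state has no transitions. Any other state has either one transition, which increments a counter $c$, or two transitions associated with a counter $c$. In the latter case, the \emph{zero transition} is legal if this counter is zero, and the \emph{decrement} is legal otherwise. Increments are always legal. A transition $\tau$ has a target state $q_\tau$ and changes the counters by $v_\tau\in\{e_c,0,-e_c\}$.

Let $(q_n,z_n)$ be the run from the initial state $q_0$ and $z_0=0$. We call the machine \emph{proper} if this run halts or has unbounded counters. The run of a proper machine never repeats a configuration.

We define a circuit $G$ with finitely many gates in each cell $z\in\Z^d$. Let $\langle z\rangle$ denote the sum of the coordinates of $z$. The \emph{main gates} are $p_z^c$ for $0\le c\le d$ and $y_{q,z}$ for each state $q$. Their right-hand sides are
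\begin{align}
 p_z^c&\ \leftarrow\ \max_{c'\in\{1,\dots,d\}\setminus\{c\}}\bigl(p^c_{z-e_{c'}}-1\bigr),\label{eq:p}\\
 y_{q,z}&\ \leftarrow\ \max_{\tau\text{ leaving }q}\ u_{\tau,z}*t_{\tau,z},\label{eq:y}
\end{align}
where
\[
 u_{\tau,z}:=y_{q_\tau,z+v_\tau}+\langle v_\tau\rangle,\qquad
 t_{\tau,z}:=\begin{cases}
 p_z^0&\text{for an increment},\\
 p_z^c&\text{for a zero transition of counter }c,\\
 p^0_{z-e_c}-1&\text{for a decrement of counter }c.
 \end{cases}
\]
The terms $u_{\tau,z}$, $t_{\tau,z}$ and $u_{\tau,z}*t_{\tau,z}$ are computed by auxiliary gates in four layers. So far, the circuit is periodic. We add a \emph{defect} of $d+1$ links: each gate $p_0^c$ receives the additional input $y_{q_0,0}+1$.

Put $O_0:=\Z_+^d$, and for $c\ge1$ let $O_c$ be the face of $\Z_+^d$ on which counter $c$ vanishes. The defect emits the signal $p^c$ precisely into $O_c$. For $z\in\Z_+^d$, a transition is legal if and only if its test $t_{\tau,z}$ reads a signal $p^c$ inside $O_c$. Informally, the gates $y$ carry an amplitude backward along the run. It reaches the defect at full strength only if all tests succeed.

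For $\delta\ge0$, a \emph{$\delta$-supersolution} is an assignment of real values to the main gates such that each value exceeds its right-hand side by at least $\delta$. It extends to a real vector $\ell$ with
\begin{equation}\label{eq:extend}
 G(\ell)\le\ell-(\delta/5)\unit .
\end{equation}
Indeed, assign to each auxiliary gate, layer by layer, its output plus $\delta/5$. This raises the right-hand side of \eqref{eq:y} by at most $4\delta/5$. Bounded assignments have bounded extensions.

If the run makes at least $N$ steps, let $G_N$ be the circuit in which the inputs of $y_{q_N,z_N}$ are removed. If the machine halts at step $N$, then $G_N=G$.

\begin{lemma}\label{lem:cut}
For a proper machine, each $G_N$ satisfies the hypothesis of Proposition~\ref{prop:circuit}(ii). So does the circuit without the defect.
\end{lemma}

\begin{proof}
Without the defect, $p\equiv0$ and $y\equiv1/2$ is a $1/2$-supersolution by \eqref{eq:star}.

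For $G_N$, put $\delta:=1/(2N+3)$ and $Y_z:=\max\{N+2-(1-\delta)\|z\|_1,0\}$. The values of $Y$ at adjacent cells differ by at most $1-\delta$, and $Y_{z_n}\ge2$ for $n\le N$. Assign $p_z^c:=Y_z$ for $z\in O_c$ and $p_z^c:=0$ otherwise. Further, assign
\[
 y_{q_n,z_n}:=Y_{z_n}-2+2\delta(N+1-n)\quad\text{for }0\le n\le N,
\]
and $y_{q,z}:=Y_z+\delta$ for all other pairs. Then $y_{q,z}\le Y_z+\delta$ and $t_{\tau,z}\le Y_z$ everywhere. We verify that this is a $\delta$-supersolution.

\emph{The gates $p$.} If $z\in O_c$, the right-hand side of \eqref{eq:p} is at most $Y_z-\delta$. If $z\notin O_c$, none of the cells read in \eqref{eq:p} lies in $O_c$, so it is at most $-1$. The input from the defect equals $Y_0-1+2\delta(N+1)=Y_0-\delta$.

\emph{The gates $y$ with value $Y_z+\delta$.} Here $u_{\tau,z}\le Y_z+2$. Hence, $u_{\tau,z}*t_{\tau,z}\le\max\{t_{\tau,z},u_{\tau,z}-2\}\le Y_z$.

\emph{The gates $y=y_{q_n,z_n}$ with $n<N$.} Write $z=z_n$. For the legal transition, $Y_{z+v_\tau}+\langle v_\tau\rangle\le Y_z+\delta$, so $u_{\tau,z}\le y-\delta$. Therefore,
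\[
 u_{\tau,z}*t_{\tau,z}\le\max\{u_{\tau,z},Y_z-2\}\le y-\delta .
\]
For an illegal transition, $t_{\tau,z}\le0$, $\langle v_\tau\rangle\le0$ and $Y_{z+v_\tau}\le Y_z$. Therefore,
\[
 u_{\tau,z}*t_{\tau,z}\le\max\{0,u_{\tau,z}-2\}\le Y_z-2+\delta\le y-\delta .
\]
The gate $y_{q_N,z_N}$ has no inputs. The lemma now follows from \eqref{eq:extend}.
\end{proof}

A finite subnetwork is obtained by keeping finitely many components and setting all others to zero.

\begin{theorem}\label{thm:machine}
Let $\Gamma$ be the gain operator of the circuit of a proper machine.
\begin{enumerate}
\item[(i)] The operator $1.1\,\Gamma$ is UGAS. The network without the defect and every finite subnetwork have paths of strict decay.
\item[(ii)] If the machine halts, then $1.05\,\Gamma$ has a path of decay.
\item[(iii)] If the machine does not halt, then no $s\ge1.6\,\unit$ in $\ell_\infty^+$ satisfies $\Gamma(s)\le1.1\,s$.
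\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cut} gives (ii), the assertion about the network without the defect, and UGAS in the halting case. Each finite subnetwork of $G$ is also a subnetwork of some $G_N$. By monotonicity, it inherits a path by restriction. From now on, assume that the machine does not halt, so that $\langle z_n\rangle$ is unbounded.

To finish (i), we show that $G$ dies out. Consider a trajectory of $G^\circ$. Without the defect, the trajectory with the same initial value equals $-\infty$ at some time $k_0$. The defect influences only finitely many gates in $k_0$ steps. Hence, the actual trajectory has only finitely many entries different from $-\infty$ at time $k_0$.

For every $X\in\R$, the unbounded assignment
\[
 p_z^c:=X-\langle z\rangle,\qquad y_{q,z}:=X-2-\langle z\rangle
\]
is a $0$-supersolution. Indeed, $u_{\tau,z}=X-2-\langle z\rangle$, $t_{\tau,z}=X-\langle z\rangle$, and the defect supplies $X-1$. For large $X$, its extension dominates the trajectory at time $k_0$, and thus at all later times. Choose $N$ with $\langle z_N\rangle>X$. Then the gate $y_{q_N,z_N}$ has level $-\infty$ from time $k_0$ on. From that time, the trajectory is therefore a trajectory of $G_N^\circ$, and it dies out by Lemma~\ref{lem:cut}.

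For (iii), suppose that such an $s$ exists. Proposition~\ref{prop:circuit}(iii) gives a level vector $\ell\ge0$ with $G(\ell)\le\ell$. Denote its entries by the names of the gates and put $X:=y_{q_0,0}+1$. The defect and \eqref{eq:p} give $p_z^c\ge X-\langle z\rangle$ for $z\in O_c$. So $t_{\tau,z}\ge X-\langle z\rangle$ for each legal transition along the run. By \eqref{eq:star} and \eqref{eq:y},
\[
 y_{q_n,z_n}+\langle z_n\rangle\ge\min\{y_{q_{n+1},z_{n+1}}+\langle z_{n+1}\rangle,\ X\}.
\]
Choose $N$ with $\langle z_N\rangle\ge X$. Since $y_{q_N,z_N}\ge0$, backward induction yields $y_{q_0,0}\ge X$, a contradiction.
\end{proof}

The obstruction is visible in an actual control system. Consider the network of scalar equations
\begin{equation}\label{eq:ode}
 \dot x_i=-x_i+\tfrac{1}{1.1}\Gamma_i([|x_j|]_j)+u_i .
\end{equation}
Its right-hand side is globally Lipschitz on $\ell_\infty$. With $V_i=|x_i|$, the inequality $V_i>\max\{\Gamma_i(V),22|u_i|\}$ implies $\dot V_i\le-V_i/22$. Thus, $\Gamma$ is a gain operator for \eqref{eq:ode}.

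\begin{corollary}\label{cor:undecidable}
Let $\mathcal C_d$ be the class of sum-type operators $\Gamma_i(s)=\sum_ja_{ij}\gamma(s_j)$ on $\Z^d$ with finitely many subsystems per cell, finite interaction range, and rational coefficients that are translation invariant up to three links.
\begin{enumerate}
\item[(i)] There is $\Gamma\in\mathcal C_1$ such that $1.1\,\Gamma$ is UGAS, but $\hat\Gamma$ is not UGS, $\Gamma$ has no path of decay, and \eqref{eq:ode} is not ISS.
\item[(ii)] For $\Gamma\in\mathcal C_2$, each of the following properties is undecidable: the existence of a path of strict decay, the $\oplus$-MBI property, UGS of $\hat\Gamma$, and ISS of \eqref{eq:ode}. This remains true under the promise that the conclusions of Theorem~\ref{thm:machine}(i) hold.
\end{enumerate}
\end{corollary}

\begin{proof}
If a proper machine halts, its operator has all four properties by Theorem~\ref{thm:machine}(ii), Lemma~\ref{lem:necessary} and the small-gain theorem.

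If it does not halt, the first three fail, because each gives a point of decay above $1.6\,\unit$. For the fourth, take $x(0)=0$ and $u\equiv2\unit$. The Picard iterates for
\[
 x(t)=\int_0^te^{-\tau}\bigl(\Gamma(|x(t-\tau)|)/1.1+2\unit\bigr)\,d\tau,
\]
started at zero, are nonnegative and nondecreasing in $t$. So is the solution. If it were bounded, its componentwise limit would satisfy $s=\Gamma(s)/1.1+2\unit$, contrary to Theorem~\ref{thm:machine}(iii).

For (i), use the machine that increments one counter forever. For (ii), recall that any register machine can be effectively simulated by a two-counter machine that stores its registers as exponents of primes \cite[Ch.~14]{Minsky}. If we first add a register that counts the steps, the simulating machine is proper. Hence, halting is undecidable for proper two-counter machines. The finite description of $\Gamma$ is computable from the machine.
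\end{proof}

\section{Selections of fixed points}\label{sec:selection}

We finally turn to the operators $T_r(s)=r\unit\oplus\Gamma(s)$, which are denoted by $\Gamma_r$ in \cite{KZ}. Throughout this section, we assume:
\begin{enumerate}
\item[(S1)] $\Gamma$ has the $\oplus$-MBI property with a function $\varphi$.
\item[(S2)] $\omega^{-1}\circ\Gamma$ is UGAS for some $\omega\in\KC_\infty$ with $\omega(r)<r$ for $r>0$.
\item[(S3)] For all $0<R_1<R_2$, there is $c\in(0,1]$ with $\Gamma_i(s')-\Gamma_i(s)\ge c(s_j'-s_j)$ whenever $j\in I_i$ and $R_1\unit\le s\le s'\le R_2\unit$.
\end{enumerate}
Conditions (S1) and (S2) are hypotheses (ii) and (iii) of \cite[Thm.~5.6]{KZ}. Condition (S3) is what the proof of that theorem derives from its hypotheses (i), (iv) and (v). By (S1), each fixed point of $T_r$ lies between $r\unit$ and $\varphi(r)\unit$.

The next lemma says that a change of $r$ moves all components of a fixed point by a comparable amount.

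\begin{lemma}\label{lem:move}
For every $J=[r_-,r_+]\subset(0,\infty)$, there are $n\in\N$ and $\kappa>0$ such that, for $r,t\in J$ and $s\in\Fix(T_t)$,
\[
 T_r^n(s)\le s-\kappa(t-r)\unit\quad\text{if }r\le t,\qquad
 T_r^n(s)\ge s+\kappa(r-t)\unit\quad\text{if }r\ge t.
\]
\end{lemma}

\begin{proof}
The trajectory $T_r^k(s)$ is nonincreasing if $r\le t$ and nondecreasing if $r\ge t$. By (S1), it stays between $r_-\unit$ and $\varphi(r_+)\unit$. Take $c$ from (S3) for this range, and choose $n$ with $\|(\omega^{-1}\circ\Gamma)^n(\varphi(r_+)\unit)\|<r_-$.

Every index $i$ is reached by a walk of length less than $n$ from some $j$ with $\Gamma_j(s)<\omega(s_j)$ (cf.\ \cite[Prop.~4.3]{KZ}). Otherwise, by induction, the $i$th component of $(\omega^{-1}\circ\Gamma)^n(s)$ would be at least $s_i\ge r_-$. For such a $j$, the fixed point equation gives $s_j=t$. Hence, the first step of the trajectory moves component $j$ by at least $\kappa_0|t-r|$, where
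\[
 \kappa_0:=\min_J(\id-\omega)/r_+\in(0,1).
\]

Now suppose that a neighbor of some index $l$ has moved by at least $g$, where $g\le|t-r|$. We claim that, one step later, component $l$ has moved by at least $cg$. If $r\le t$, this follows from (S3) together with $\Gamma_l(s)\le s_l$ and $r\le s_l-(t-r)$. If $r\ge t$, then either $s_l=\Gamma_l(s)$ and (S3) applies, or $s_l=t$ and the component has risen to at least $r$. Following the walk from $j$ to $i$, we obtain the assertion with $\kappa:=\kappa_0c^n$.
\end{proof}

\begin{theorem}\label{thm:selection}
Under (S1)--(S3), the following are equivalent:
\begin{enumerate}
\item[(a)] The map $r\mapsto\Fix(T_r)$ has a norm-continuous selection $\sigma$ on $(0,\infty)$.
\item[(b)] For each $r>0$, the operator $T_r$ has a unique fixed point $\sigma(r)$, and all trajectories of $T_r$ converge to it in norm.
\end{enumerate}
Suppose that these statements hold and that $\Gamma$ is Lipschitz on each order interval $[R_1\unit,R_2\unit]$ with $R_1>0$. Then $\sigma$ is locally Lipschitz if and only if for every $J=[r_-,r_+]\subset(0,\infty)$ there are $C>0$ and $q\in(0,1)$ with
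\begin{equation}\label{eq:exp}
 \|T_r^k(s)-\sigma(r)\|\le Cq^k\|s-\sigma(r)\|
\end{equation}
for all $k\ge0$, $r\in J$ and $\sigma(r_-)\le s\le\sigma(r_+)$.
\end{theorem}

\begin{proof}
``(a) $\Rightarrow$ (b)'': Fix $r>0$ and $s\in\ell_\infty^+$. Let $E$ be the set of all $t\ge r$ such that $T_r^k(s)\le\sigma(t)$ for all large $k$. It contains $\max\{r,\|s\|\}$. Suppose that $t_*:=\inf E>r$. Lemma~\ref{lem:move} with $J=[r,t_*+1]$ shows that, for $t\in E\cap J$ and all large $k$,
\[
 T_r^k(s)\le\sigma(t)-\kappa(t_*-r)\unit .
\]
If $t$ is close to $t_*$, continuity of $\sigma$ puts the right-hand side below $\sigma(t')$ for some $t'\in(r,t_*)$. This is a contradiction, so $\inf E=r$.

Likewise, consider the set of all $t\in(0,r]$ such that $T_r^k(s)\ge\sigma(t)$ for all large $k$. It contains every $t>0$ with $\varphi(t)\le r$. By the second inequality of the lemma and the same argument, its supremum is $r$. Continuity of $\sigma$ now gives $T_r^k(s)\to\sigma(r)$ in norm. In particular, there is no other fixed point.

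``(b) $\Rightarrow$ (a)'': For $0<t\le r+1$ and every $k$, we have
\[
 T_t^k(0)\le\sigma(t)\le T_t^k(\varphi(r+1)\unit).
\]
Both bounds are continuous in $t$, and at $t=r$ both tend to $\sigma(r)$ as $k\to\infty$. Hence, $\sigma$ is continuous at $r$ (cf.\ \cite[Prop.~5.14]{KZ}).

For the last assertion, fix $J$ and take $n,\kappa$ from Lemma~\ref{lem:move}. For $r\le t$ in $J$, the trajectory $T_t^k(\sigma(r))$ increases to $\sigma(t)$. Thus,
\begin{equation}\label{eq:lower}
 \sigma(t)\ge\sigma(r)+\kappa(t-r)\unit .
\end{equation}
Let $L>\kappa$ be a Lipschitz constant of $\sigma$ on $J$. Given $s$ as in \eqref{eq:exp}, put $\ep:=\|s-\sigma(r)\|$. By \eqref{eq:lower}, there are $t_-\le r\le t_+$ in $J$ with $|t_\pm-r|\le\ep/\kappa$ and $\sigma(t_-)\le s\le\sigma(t_+)$. This order interval is invariant under $T_r$. By the lemma, $T_r^n$ maps it into the corresponding interval with $t_\pm-r$ multiplied by $1-\kappa/L$. Iterating gives \eqref{eq:exp}.

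Conversely, assume \eqref{eq:exp} and choose $k$ with $Cq^k\le1/2$. Let $L_\Gamma\ge1$ be a Lipschitz constant of $\Gamma$ on $[\sigma(r_-),\sigma(r_+)]$, an interval that is invariant under all $T_r$ with $r\in J$. For $r,t\in J$,
\begin{align*}
 \|\sigma(t)-\sigma(r)\|&\le\|T_t^k(\sigma(t))-T_r^k(\sigma(t))\|+\|T_r^k(\sigma(t))-\sigma(r)\|\\
 &\le L_\Gamma^k|t-r|+\tfrac12\|\sigma(t)-\sigma(r)\|.
\end{align*}
Hence, $\sigma$ is Lipschitz on $J$.
\end{proof}

\begin{remark}
A continuous selection can fail to exist for three subsystems. Let $g(r)=r/2$ on $[0,2]$, $g(r)=r-1$ on $[2,3]$ and $g(r)=(r+1)/2$ for $r\ge3$, and put
\[
 \Gamma(s):=(g(s_2)+s_3,\ g(s_1)+s_3,\ 0).
\]
Since $g(r)\le2r/3$, the ray $r\mapsto r(4,4,1)$ is a path of decay for $\frac{12}{11}\Gamma$. So (S1) and (S2) hold by Lemma~\ref{lem:necessary}, and (S3) holds with $c=1/2$. However, $T_1$ fixes both $(2,2,1)$ and $(3,3,1)$. Theorem~\ref{thm:main} applies to this operator, while the construction of \cite[Thm.~5.6]{KZ} does not.
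\end{remark}

\section*{Conclusions}

For gains with power-law asymptotics as in Assumption~\ref{ass:power}, stability of a scaled gain operator is equivalent to the existence of a path of strict decay with a linear margin (Theorem~\ref{thm:main}). The $\oplus$-MBI property is then a consequence, and no selection of fixed points is needed. By Theorem~\ref{thm:selection}, requiring such a selection is a real restriction.

For general Lipschitz gains, the same test is not sufficient for ISS. On the planar lattice, no decidable additional condition makes it exact (Corollary~\ref{cor:undecidable}).

Our positive result concerns enlargements by a constant factor only. We have not treated arbitrary $\KC_\infty$-margins, or semialgebraic gains whose exponent products are unbounded. We also leave open whether the existence of a path is decidable for the class $\mathcal C_1$ of networks on the line.

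\end{document}
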